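# Sharp Asymptotic Bounds on the Conservatism of Distributionally Robust Reward-Risk Ratio Optimization with Scalar and Matrix Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Meskarian and Xu [10] maximize the worst-case ratio of expected excess return to expected shortfall over an ambiguity set defined by moments. We ask how close a better choice of moment functions can bring the robust optimal value to the true one. We consider long-only portfolios of $k$ assets with excess returns in $[-1,1]$, shortfall at least a fixed $\epsilon\in(0,1/2)$, and a nonnegative optimal ratio. The moment functions are arbitrary bounded functions that do not depend on the true distribution.

For $q=k^d$ exact scalar moments, with $d\to\infty$ and $d=k^{o(1)}$, the smallest achievable worst-case gap is asymptotic to $\beta(1-2\epsilon)^2/(4\epsilon^2d)$, where $\beta=0.2801\ldots$ is Bernstein's constant. In the same range we find the gap, with its leading constant, for every vanishing tolerance on the moments, both for box constraints and for semidefinite constraints of order $q$. The latter give no first-order gain when the tolerance, relative to the supremum norm of the moment functions, is $q^{-o(1)}$. We also show that, as $k\to\infty$, no system of $o(k^3)$ scalar moments has a smaller worst-case gap than the exact mean and covariance.

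**Key words.** Reward-risk ratio, distributionally robust optimization, matrix moment constraints, lower bounds, Bernstein's constant

## 1 Introduction

A distributionally robust model returns a lower bound on the performance available under the true distribution, and its usefulness depends on how much that bound gives away. Liu, Meskarian and Xu [10] develop such a model for the reward-risk ratio. Their duality theory and algorithm accept any finite list of continuous moment functions. For data-driven problems they confine each mean and covariance to an interval, where Delage and Ye [6] use an ellipsoid and a semidefinite constraint. They mention matrix-valued moment functions as a direction for further study.

The convergence results of [10] compare one robust problem with another. They leave open how far the robust value is from the true one, and how much of that distance other moment functions could remove. This paper answers both questions in the worst case, for a large number of assets.

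Limits of power moments in other robust problems have recently been studied in [4, 12]. Lower bounds against *arbitrary* functions come from complexity theory. Sherstov's pattern matrix method [14] converts approximate degree into approximate rank. Dagan and Feldman [5] use mixtures of product distributions with matching moments to show that non-adaptive statistical queries are inefficient for large-margin classification and convex losses.

For a prescribed family of statistics, Vinayak et al. [16] show that a mixture of binomial laws with $t$ trials is learned from $N$ samples at the rate $1/t$ or $1/\sqrt{t\ln N}$, depending on the regime. Related trade-offs between degree and weight appear in [7]. Moment matching for the absolute value goes back to [9], and Cai and Low [3] obtain Bernstein's constant from it in a Gaussian model. We use ideas from all of these works. To our knowledge, none of them determines a leading constant for arbitrary moment functions or treats matrix-valued ones.

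Our contributions, all in the setting of Section 2, are the following.

- We determine the least worst-case gap up to a factor $1+o(1)$ for box and semidefinite systems of order $k^d$, when $d\to\infty$, $d=k^{o(1)}$ and the tolerance vanishes (Theorems 3.1 and 4.2). The main new tool is a growth estimate for matrix-valued functions on the discrete cube (Theorem 4.1).

- For fixed $j$ and $k\to\infty$, we show that the moments of order at most $j$ are optimal among all systems of $o(k^{j+1})$ scalar functions (Theorem 5.1). The choice made in [10] therefore cannot be improved in the worst case with $o(k^3)$ constraints.

- We transfer the bounds to sample-based sets with a Hoeffding radius (Corollary 5.1). For small tolerances, we show that no decision rule using moment information of the same size improves on the regret of our robust portfolio by more than a factor $4+o(1)$ (Theorem 6.1).

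We use the following notation. For a real number $u$, $u_-:=\max(-u,0)$ and $u_+:=\max(u,0)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the spectral, Frobenius and Schatten norms, and $\mathrm{Id}$ is the identity. The maximum norm on $[-1,1]$ or $[-1,1]^a$ is $\|\cdot\|_\infty$. The total mass of $|\nu|$ is $\|\nu\|_{TV}$, and $\delta_u$ is the point mass at $u$. For $z\in\mathbb C$ we put
$$c(z):=\tfrac12\big(|1+z|+|1-z|\big)\ge\max(1,|z|),$$
so that $c(\cos(\varphi+\mathrm iy))=\cosh y$ for real $\varphi,y$. Finally, $\mathcal E_j$ is the error of best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree at most $j$. Bernstein [2] proved that $j\mathcal E_j$ has a positive limit $\beta$.

## 2 Robust reward-risk models and their conservatism

Let $\xi\in\Xi:=[-1,1]^k$ be the vector of returns in excess of the benchmark, and let $X$ be the unit simplex in $\mathbb R^k$. The reward, risk and ratio of $x\in X$ under a distribution $P$ are
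$$m_P(x):=\mathbb E_P[x^T\xi],\qquad s_P(x):=\mathbb E_P[(x^T\xi)_-],\qquad r_P(x):=\frac{m_P(x)}{s_P(x)}.$$
They satisfy
$$m_P(x)+2s_P(x)=\mathbb E_P|x^T\xi|\le1.\tag{2.1}$$

Fix $\epsilon\in(0,1/2)$. Let $\mathcal M$ consist of the distributions on $\Xi$ with $s_P(x)\ge\epsilon$ for all $x\in X$. This is condition (2.4) of [10]. The true optimal value is $\vartheta(P):=\max_{x\in X}r_P(x)$, and $\mathcal M_+:=\{P\in\mathcal M:\vartheta(P)\ge0\}$.

A *moment system of order $q$* is a Borel map $\Psi$ from $\Xi$ to the real symmetric $q\times q$ matrices with $\|\Psi(\xi)\|\le1$. With a tolerance $\sigma\in[0,1)$ it defines the ambiguity set
$$\mathcal P_\sigma(P):=\{Q\in\mathcal M:\ -\sigma\,\mathrm{Id}\preceq\mathbb E_Q[\Psi]-\mathbb E_P[\Psi]\preceq\sigma\,\mathrm{Id}\}.$$
A diagonal $\Psi$ gives $q$ box constraints, as in [10]. A block diagonal $\Psi$ gives any list of semidefinite constraints of total order $q$. The worst-case gap of the system is
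$$\Gamma(\Psi,\sigma):=\sup_{P\in\mathcal M_+}\Big\{\vartheta(P)-\max_{x\in X}\inf_{Q\in\mathcal P_\sigma(P)}r_Q(x)\Big\}.$$
We write $\Gamma_{\rm box}(k,q,\sigma)$ for its infimum over diagonal systems of order $q$, and $\Gamma_{\rm mat}(k,q,\sigma)$ for its infimum over all systems of order $q$.

**Remark 2.1** The system may depend on $k,q,\sigma,\epsilon$, but not on $P$. Otherwise two functions, the return and the shortfall of the true optimal portfolio, would suffice. Our lower bounds on the gap remain valid if some constraints are one-sided or have a larger tolerance, since this enlarges the ambiguity set.

**Assumption 2.1** *The number $\epsilon$ is fixed, $k\to\infty$, and $q$ and $\sigma$ depend on $k$ so that*

*(a) $d:=\ln q/\ln k\to\infty$;*

*(b) $\ln d=o(\ln k)$;*

*(c) $\sigma\to0$, where $\sigma=0$ is allowed.*

Put $L:=\ln(1/\sigma)\in(0,\infty]$. The function
$$I(t):=\sup_{y\ge0}\{ty-\ln\cosh y\}=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)$$
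is convex and increases from $0$ to $\ln2$ on $[0,1]$. Define the *effective degrees*
$$D_{\rm box}:=d\,I^{-1}\big(\min\{L/d,\ln2\}\big),\qquad D_{\rm mat}:=D_{\rm box}+\min\{d,\,2L/\ln k\}.$$
Since $t^2/2\le I(t)\le t^2$,
$$\min\{d,\sqrt{dL}\}\le D_{\rm box}\le\min\{d,\sqrt{2dL}\}.\tag{2.2}$$
In particular, $D_{\rm mat}\sim D_{\rm box}$ whenever $L=o(\ln q)$. Three regimes are worth recording.

| Tolerance | $D_{\rm box}$ | $D_{\rm mat}$ |
|---|---|---|
| $L=o(d)$ | $\sim\sqrt{2dL}$ | $\sim\sqrt{2dL}$ |
| $d\ln2\le L=o(\ln q)$ | $d$ | $\sim d$ |
| $\sigma\le q^{-1/2}$ | $d$ | $2d$ |

For $A\ge0$, let
$$\Phi(A,\sigma):=\frac1{\epsilon^2}\max_{0\le m\le1-2\epsilon}\Big\{m(1-2\epsilon-m)A+\Big(\epsilon+\frac m2\Big)\sigma\Big\}.\tag{2.3}$$
This function is monotone, positively homogeneous and of order $A+\sigma$. It satisfies $\Phi(A,0)=C_\epsilon A$, where $C_\epsilon:=(1-2\epsilon)^2/(4\epsilon^2)$. The next two sections prove that, under Assumption 2.1,
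$$\Gamma_{\rm box}\sim\Phi(\beta/D_{\rm box},\sigma),\qquad\Gamma_{\rm mat}\sim\Phi(\beta/D_{\rm mat},\sigma).\tag{2.4}$$
A statement in which the subscripts of $\Gamma$ and $D$ are omitted holds for both classes of systems.

## 3 Polynomial approximation and upper bounds

We first need an approximation of the shortfall that is asymptotically best near the origin and better near the endpoints.

**Lemma 3.1** *For large $j$ there are polynomials $p_j$ of degree at most $j$ such that, uniformly on $[-1,1]$,*
$$|u_--p_j(u)|\le\big(1-|u|+o(1)\big)\frac{\beta}{2j}.$$

**Proof.** Let $l:=\lceil\sqrt j\rceil$ and $j':=j-2l-2$. Let $f$ be the best approximation of $|u|$ of degree at most $j'$. With $u=\sin\varphi$, let $g(u)$ be the sum of the terms of degree at most $j'$ in
$$|\sin\varphi|=\frac2\pi-\frac4\pi\sum_{i\ge1}\frac{\cos2i\varphi}{4i^2-1}.$$
Sums of consecutive terms $\cos2i\varphi$ are at most $1/|u|$ in absolute value. Summation by parts therefore gives $\big||u|-g(u)\big|\le2/(j'^2|u|)$.

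Put $K:=(1-u^2)^{l+1}$. Then $1-K\le(l+1)u^2$ and $K\le1-|u|+1/l$. The second inequality is trivial for $|u|\le1/l$, and otherwise follows from $K\le(1-|u|)e^{|u|-lu^2}$. Hence
$$\big||u|-Kf-(1-K)g\big|\le(1-|u|+1/l)\,\mathcal E_{j'}+2(l+1)/j'^2.$$
Take $p_j:=(Kf+(1-K)g-u)/2$. ■

For a polynomial $f$ of degree at most $a$, let $f^{[a]}$ be its *polar form* [13]. This is the unique symmetric function of $a$ variables that is affine in each variable and satisfies $f^{[a]}(u,\dots,u)=f(u)$. For $x\in X$,
$$f(x^T\xi)=\sum_{i_1,\dots,i_a=1}^kx_{i_1}\cdots x_{i_a}\,f^{[a]}(\xi_{i_1},\dots,\xi_{i_a}).\tag{3.1}$$
The next lemma refines the generating function argument of [16, Lemma 4.4]. We need the precise exponent and no polynomial prefactor.

**Lemma 3.2** *Let $\eta\in(0,1)$, $a_1:=(1-\eta)a$, and let $f$ have degree at most $j\le a_1$. Then*
$$\|f^{[a]}\|_\infty\le\sqrt{\pi/\eta}\;e^{a_1I(j/a_1)}\|f\|_\infty.$$

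**Proof.** Assume $\|f\|_\infty=1$ and put $B:=e^{a_1I(j/a_1)}$. It suffices to bound the value $b_i$ of $f^{[a]}$ at a vertex with $i$ coordinates equal to $1$. We have $b_0=f(-1)$, $b_a=f(1)$ and
$$\sum_i\binom aib_it^i=(1+t)^af(z),\qquad z=\frac{t-1}{t+1},\qquad c(z)=\frac{1+|t|}{|1+t|}.$$
If $c(z)=\cosh y$ with $y\ge0$, Bernstein's inequality on ellipses gives $|f(z)|\le e^{jy}$. By the definition of $I$, this is at most $B\,c(z)^{a_1}$.

Let $0<i<a$, $v:=i/a$ and $t=\frac v{1-v}e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. Then
$$c(z)^{-2}=1-4v(1-v)\sin^2(\varphi/2)\le e^{-4v(1-v)\varphi^2/\pi^2}.$$
Cauchy's formula on this circle yields
$$\binom aiv^i(1-v)^{a-i}|b_i|\le\frac B{2\pi}\int_{-\pi}^{\pi}c(z)^{-\eta a}\,d\varphi\le B\sqrt{\frac{\pi}{8\eta av(1-v)}}.$$
The factor multiplying $|b_i|$ is at least $(8av(1-v))^{-1/2}$; see [11, Chapter 10, Lemma 7]. ■

**Theorem 3.1** *Under Assumption 2.1, $\Gamma\le(1+o(1))\,\Phi(\beta/D,\sigma)$. The bound is attained with polynomial moment functions.*

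**Proof.** Step 1. A sufficient condition. Let $j\to\infty$ and $h:=\sigma+1/j$. Suppose that, uniformly in $P$, $Q\in\mathcal P_\sigma(P)$ and $x\in X$,
$$|m_Q(x)-m_P(x)|\le\sigma,\qquad\big|(\mathbb E_Q-\mathbb E_P)[p_j(x^T\xi)]\big|\le\sigma/2+o(h).\tag{3.2}$$
Let $x$ be optimal for $P\in\mathcal M_+$. Write $m,s$ and $m',s'$ for its reward and risk under $P$ and $Q$. By Lemma 3.1 and (2.1),
$$s'-s\le\frac\sigma2+\frac\beta{2j}\big(2-m-2s-m'-2s'\big)+o(h)\le\frac\sigma2+\frac\beta j(1-2\epsilon-m)+o(h).$$
Since $0\le m\le1-2\epsilon$,
$$\frac ms-\frac{m'}{s'}=\frac{m(s'-s)}{ss'}+\frac{m-m'}{s'}\le\Phi(\beta/j,\sigma)+o(h).$$
It remains to arrange (3.2) with $j\ge(1-3\eta)D$ for each fixed $\eta\in(0,1/3)$. We always include $\xi_1,\dots,\xi_k$ as scalar moment functions, which gives the first inequality in (3.2).

Step 2. Box constraints. Let $a:=\lfloor d\rfloor-1$, $j:=\lfloor(1-2\eta)D_{\rm box}\rfloor$ and $W:=\|p_j^{[a]}-\frac12\|_\infty$. Add the $k^a$ functions
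$$W^{-1}\big(p_j^{[a]}(\xi_{i_1},\dots,\xi_{i_a})-\tfrac12\big).$$
There are $k+k^a\le q$ functions in all. By (3.1), the second quantity in (3.2) is at most $\sigma W$. This settles the case $\sigma=0$.

For $\sigma>0$, put $j_0:=\lfloor\sqrt d\rfloor$, which is at most $j$ for large $k$ by (2.2). Let $g$ be the Bernstein polynomial of degree $j_0$ of $u_-$ on $[-1,1]$, and write
$$p_j=g+(p_{j_0}-g)+(p_j-p_{j_0}).$$
We bound the three polar forms separately, with $a_1:=(1-\eta)a$.

- The vertex values of $g^{[j_0]}$ are values of $u_-$, and $g^{[a]}$ is the average of $g^{[j_0]}$ over all sets of $j_0$ variables. So $g^{[a]}$ takes values in $[0,1]$.
- We have $\|p_{j_0}-g\|_\infty=o(1)$ and $a_1I(j_0/a_1)\le j_0^2/a_1=O(1)$. By Lemma 3.2, the second polar form is $o(1)$.
- For large $k$ we have $j/a_1\le D_{\rm box}/d$, so $a_1I(j/a_1)\le(1-\eta)L$. Also $\|p_j-p_{j_0}\|_\infty=O(d^{-1/2})=O(\sqrt L/j)$ by (2.2). The third polar form is therefore $O(\sigma^{\eta-1}\sqrt L/j)$.

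Since $\sigma^\eta\sqrt L\to0$, we obtain $\sigma W\le\sigma/2+o(h)$.

Step 3. Matrix constraints. If $L=o(\ln q)$, Step 2 suffices. Passing to a subsequence, we may therefore assume that $L/\ln q$ is bounded away from zero. Then $L/d\to\infty$ and $D_{\rm box}=d$. Put
$$a:=\lfloor(1-\eta)d\rfloor,\qquad a_0:=\big\lfloor(1-\eta)\min\{d,2L/\ln k\}\big\rfloor,\qquad j:=a+a_0.$$
Set $\xi_0:=1$. For a tuple $\mathbf i$ of indices in $\{0,\dots,k\}$, let $\xi^{\mathbf i}$ be the product of the corresponding coordinates.

Take a symmetric orthogonal Sylvester–Hadamard matrix of order $R\in[(k+1)^{a_0},2(k+1)^{a_0})$. Let $H$ be a principal submatrix indexed by the tuples of length $a_0$. Then $\|H\|\le1$, and the entries of $H$ are $\pm R^{-1/2}$. For each tuple $\mathbf i$ of length $a-a_0$, add the diagonal block
$$\big(\xi^{\mathbf i}\,\xi^{\mathbf l}\,\xi^{\mathbf l'}H_{\mathbf l\mathbf l'}\big)_{\mathbf l,\mathbf l'}.$$
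Each block has norm at most one, and the total order is $k+(k+1)^a\le q$ for large $k$.

The constraints now determine every monomial moment of degree at most $j$ to within $\sigma\sqrt R\le\sqrt2\,\sigma^{\eta/2}$. By Bernstein's inequality on the unit circle and Cauchy's estimate, the absolute values of the coefficients of $p_j$ sum to at most $e^{O(d)}$. Each power of $x^T\xi$ is a convex combination of monomials. The second quantity in (3.2) is thus at most $\sigma^{\eta/2}e^{O(d)}=o(1/j)$. ■

## 4 Hidden factor markets and lower bounds

We hide a small group of assets, driven by a common factor, among many poor assets. Let $2\le n\le k$ and $\ell:=\lfloor k/n\rfloor$. Fix $n$ disjoint blocks of $\ell$ assets each. The random set $S$ contains one asset from each block, chosen uniformly and independently.

For $z\in\mathbb C$, let $\pi_z$ put the weights $(1\pm z)/2$ on $\pm1$, so that $\|\pi_z\|_{TV}=c(z)$. Set $b:=-1+n^{-1/2}$ and $\mu:=\pi_b^{\otimes k}$. Let $\mu_{S,z}$ be the product measure with factors $\pi_z$ on $S$ and $\pi_b$ elsewhere. For a signed measure $\alpha$ on $[-1,1]$, define
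$$\alpha_S:=\int\mu_{S,u}\,d\alpha(u),\qquad m(\alpha):=\int u\,d\alpha,\qquad s(\alpha):=\int u_-\,d\alpha.$$
Mixtures of this kind are also used in [5].

**Lemma 4.1** *Let $\alpha$ be a probability measure with $m(\alpha)\ge n^{-1/2}$ and $s(\alpha)\ge\epsilon+2n^{-1/2}$. If $P$ is a distribution with $\|P-\alpha_S\|_{TV}\le n^{-1/2}$, then $P\in\mathcal M_+$ and*
$$\vartheta(P)=m(\alpha)/s(\alpha)+O(n^{-1/2}),$$
*with a constant depending only on $\epsilon$.*

**Proof.** Generate $\alpha_S$ by first drawing $U\sim\alpha$. For every $x\in X$ we have $\mathbb E[x^T\xi\mid U]\le U+n^{-1/2}$. Jensen's inequality and the bound on $P-\alpha_S$ give
$$m_P(x)\le m(\alpha)+2n^{-1/2},\qquad s_P(x)\ge s(\alpha)-2n^{-1/2}.$$
If $x$ has equal weights on $S$, then $x^T\xi$ has conditional mean $U$ and conditional variance at most $1/n$. For this portfolio, $m_P(x)\ge m(\alpha)-n^{-1/2}$ and $s_P(x)\le s(\alpha)+2n^{-1/2}$. ■

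Call a signed measure $\nu$ on $[-1,1]$ *$j$-null* if $\|\nu\|_{TV}\le2$ and $\nu$ annihilates all polynomials of degree at most $j$. We want to show that $\Psi$ cannot detect $\nu_S$.

Put $\chi(z):=(z-b)/\sqrt{1-b^2}$. The functions $\chi_T(\xi):=\prod_{i\in T}\chi(\xi_i)$ form an orthonormal basis of $L^2(\mu)$, and
$$\int\chi_T\,d\mu_{S,z}=\chi(z)^{|T|}\mathbf 1_{\{T\subset S\}},\qquad|\chi(z)|^2\le4c(z)^2\sqrt n.\tag{4.1}$$
The following lemma, a variant of the pattern matrix argument [14], handles very small tolerances.

**Lemma 4.2** *Let $\nu$ be $j$-null and suppose $\theta:=4n^{3/2}/\ell\le1$.*

*(i) Every moment system of order $q$ satisfies $\mathbb E_S\|\int\Psi\,d\nu_S\|^2\le4eq\,\theta^{j+1}$.*

*(ii) Let $\mathcal V$ be a space of real functions on $\{-1,1\}^k$ that contains the constants. There are $S$ and a signed measure $\zeta$ of total mass zero such that $\nu_S-\zeta$ annihilates $\mathcal V$ and $\|\zeta\|_{TV}^2\le4e\,\theta^{j+1}\dim\mathcal V$.*

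**Proof.** Let $\psi=\sum_T\hat\psi_T\chi_T$ be real. By (4.1) and the Cauchy–Schwarz inequality,
$$\Big(\int\psi\,d\nu_S\Big)^2\le4\Big(\sum_{T\subset S}n^{-|T|}\Big)\sum_{T\subset S,\ |T|>j}\hat\psi_T^2\,(4n^{3/2})^{|T|}.$$
The first sum is at most $e$, and $T\subset S$ has probability at most $\ell^{-|T|}$. Hence
$$\mathbb E_S\Big(\int\psi\,d\nu_S\Big)^2\le4e\,\theta^{j+1}\,\mathbb E_\mu[\psi^2].\tag{4.2}$$

Part (i). Sum (4.2) over the entries of $\Psi$ and use $\|\Psi\|_F^2\le q$.

Part (ii). Let $(\phi_i)$ be an orthonormal basis of $\mathcal V$ in $L^2(\mu)$, and put $\zeta:=\sum_i(\int\phi_i\,d\nu_S)\,\phi_i\,\mu$. Then $\zeta$ and $\nu_S$ agree on $\mathcal V$, so $\zeta$ has mass zero. Moreover $\|\zeta\|_{TV}^2\le\sum_i(\int\phi_i\,d\nu_S)^2$. Apply (4.2) to each $\phi_i$. ■

For larger tolerances we need $j<d$, where Lemma 4.2 says nothing. We study instead the growth of the matrix polynomial
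$$\Psi_S(z):=\int\Psi\,d\mu_{S,z}.$$
A bounded function of $d$ coordinates gives growth at most $c(z)^d$. We will show that every system of order $k^d$ behaves, on average over $S$, in essentially the same way.

As with the matrix hypercontractive inequality of [1], the plan is to tensorize an inequality for Schatten norms. Here we need large exponents and complex $z$, and we start from a perturbation estimate. For a matrix $Z$ with singular values $\lambda_i$, let
$$\Delta_t(Z):=\Big(\sum_i(\lambda_i-t)_+^2\Big)^{1/2}.$$
This is the Frobenius distance from $Z$ to the spectral ball of radius $t$, so it is convex and 1-Lipschitz. Below, $\mathbb E_i$ is the average over $i\in\{1,\dots,\ell\}$.

**Lemma 4.3** *Let $t>0$ and $\eta\in(0,1]$. Let $Y,K,C_1,\dots,C_\ell$ be complex square matrices with*
$$\|Y\|\le t,\qquad\|Y+C_i\|\le t,\qquad\mathbb E_i[C_i^*C_i]\preceq\omega^2t^2\,\mathrm{Id},\qquad\mathbb E_i[C_iC_i^*]\preceq\omega^2t^2\,\mathrm{Id}.$$
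*Then*
$$\big(\mathbb E_i\,\Delta_{(1+\eta)t}(Y+C_i+K)^2\big)^{1/2}\le\Delta_t(Y+K)+3\omega\eta^{-2}\|K\|_F.$$

**Proof.** Replacing each matrix $Z$ by $\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$ preserves the hypotheses and multiplies both sides by $\sqrt2$. So we may assume that all matrices are Hermitian.

Put $t':=(1+\eta)t$ and $Z_i:=Y+C_i+K$. Let the columns of $V_i$ be orthonormal eigenvectors for the eigenvalues of $Z_i$ of modulus greater than $t'$, so that $Z_iV_i=V_i\Lambda_i$ with $\Lambda_i$ diagonal. Multiplication by $V_i$ does not increase $\Delta_{t'}$, and therefore
$$\Delta_{t'}(Z_i)=\Delta_{t'}(Z_iV_i)\le\Delta_t(Y+K)+\|C_iV_i\|_F.\tag{4.3}$$

The convergent series $W_i:=\sum_{r\ge0}Y^rKV_i\Lambda_i^{-r-1}$ satisfies $W_i\Lambda_i-YW_i=KV_i$. Subtracting this from the eigenvector equation gives
$$(V_i-W_i)\Lambda_i-(Y+C_i)(V_i-W_i)=C_iW_i.$$
It follows that $\eta t\,\|V_i-W_i\|_F\le\|C_iW_i\|_F$. Since $\|C_i\|\le2t$,
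$$\|C_iV_i\|_F\le\frac3\eta\|C_iW_i\|_F\le\frac3\eta\sum_{r\ge0}t'^{\,-r-1}\|C_iY^rK\|_F.$$
The matrices $Y^rK$ do not depend on $i$, so $(\mathbb E_i\|C_iY^rK\|_F^2)^{1/2}\le\omega t^{r+1}\|K\|_F$. Apply Minkowski's inequality, sum the geometric series and use (4.3). ■

**Theorem 4.1** *Let $z\in\mathbb C$ satisfy $c:=c(z)>1$, and suppose $\Theta:=\ell/(64c^2n^7)>c^2$. Then every moment system of order $q$ satisfies*
$$\mathbb E_S\|\Psi_S(z)\|\le e^2\,c^{\,\ln q/\ln\Theta}.$$

**Proof.** Define $p>2$ by $c^p=\Theta$. Put $\eta:=1/n$ and $\omega:=|\chi(z)|/\sqrt\ell$. By (4.1),
$$4\omega\eta^{-2}c^{p/2}\le1/n.\tag{4.4}$$

Step 1. One block. Let $f$ map $\{-1,1\}^\ell$ to complex square matrices, and let $\mathbb E$ refer to $\pi_b^{\otimes\ell}$. Write $\hat f_i:=\mathbb E[\chi(\xi_i)f]$. The integral of $f$ with $\pi_z$ in coordinate $i$ and $\pi_b$ elsewhere is
$$U_if:=\mathbb Ef+\chi(z)\hat f_i.$$

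Fix $t>0$. Truncating singular values at $t/c$, write $f=g+h$ with $\|g\|\le t/c$ and $\|h\|_F=\Delta_{t/c}(f)$ pointwise. Put
$$Y:=\mathbb Eg,\qquad C_i:=\chi(z)\hat g_i,\qquad K:=\mathbb Eh.$$
Then $\|Y\|\le t$, and $\|Y+C_i\|=\|U_ig\|\le t$ because $\|\pi_z\|_{TV}=c$. Bessel's inequality, applied to $gv$ and $g^*v$ for each vector $v$, gives the remaining hypotheses of Lemma 4.3. It also gives $\mathbb E_i\|\chi(z)\hat h_i\|_F^2\le\omega^2\,\mathbb E\|h\|_F^2$.

Since $U_if=Y+C_i+K+\chi(z)\hat h_i$, Lemma 4.3 and Jensen's inequality yield
$$\big(\mathbb E_i\,\Delta_{(1+\eta)t}(U_if)^2\big)^{1/2}\le\big(\mathbb E\,\Delta_t(f)^2\big)^{1/2}+4\omega\eta^{-2}\big(\mathbb E\,\Delta_{t/c}(f)^2\big)^{1/2}.\tag{4.5}$$
We now integrate over the truncation level, as in Marcinkiewicz interpolation. For $a>0$,
$$\int_0^\infty\Delta_{at}(Z)^2\,t^{p-3}\,dt=\frac{2a^{2-p}}{p(p-1)(p-2)}\|Z\|_p^p.$$
Taking the norm of (4.5) in $L^2(t^{p-3}dt)$ and using (4.4), we obtain
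$$\mathbb E_i\|U_if\|_p^p\le(1+\eta)^{p-2}\big(1+4\omega\eta^{-2}c^{(p-2)/2}\big)^2\,\mathbb E\|f\|_p^p\le(1+1/n)^p\,\mathbb E\|f\|_p^p.\tag{4.6}$$

Step 2. All blocks. Apply (4.6) to the $n$ blocks in turn, each time holding the other coordinates and the earlier indices fixed. Apply Jensen's inequality to the coordinates outside the blocks. This gives
$$\mathbb E_S\|\Psi_S(z)\|_p^p\le e^p\,\mathbb E_\mu\|\Psi\|_p^p\le e^pq.$$
Hence $\mathbb E_S\|\Psi_S(z)\|\le e\,q^{1/p}$, and $q^{1/p}=c^{\ln q/\ln\Theta}$. ■

To use this estimate, we move a $j$-null measure from the interval to an ellipse.

**Lemma 4.4** *Let $\nu$ be $j$-null, $J:=j+1$ and $Jy\ge1$. There is a signed measure $\rho$ on $\{z:c(z)=\cosh y\}$ with $\|\rho\|_{TV}\le4(1+Jy)e^{-Jy}$ such that $\int F\,d\nu=\int F\,d\rho$ for every polynomial $F$.*

**Proof.** The function $r\mapsto1/\cosh(ry)$ is convex for $r\ge J$. Continue it to $[0,J]$ by its tangent at $J$, and let $a_r$ be its values at the integers $r\ge0$. A convex sequence that decreases to zero is the sequence of cosine coefficients of an even nonnegative measure on the circle [8, Section I.4]. Call this measure $\lambda$. Its mass is $a_0\le2(1+Jy)e^{-Jy}$.

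For the Chebyshev polynomial $T_r$ and $u\in[-1,1]$,
$$\frac12\sum_\pm\int T_r\big(\cos(\arccos u+\varphi\pm\mathrm iy)\big)\,d\lambda(\varphi)=a_r\cosh(ry)\,T_r(u).$$
Integrating the left-hand side against $\nu$ defines $\rho$. The factor $a_r\cosh(ry)$ equals one for $r\ge J$, and $\int T_r\,d\nu=0$ for $r<J$. ■

**Proposition 4.1** *Let Assumption 2.1 hold. Fix $\eta\in(0,1)$, and put $n:=\lceil d\rceil^3$ and $j:=\lceil(1+\eta)D\rceil$. For all large $k$, every system $\Psi$ of order $q$ in the relevant class, and every $j$-null $\nu$, there are $S$ and a signed measure $\zeta$ of total mass zero with*
$$\|\zeta\|_{TV}\le n^{-1/2},\qquad\Big\|\int\Psi\,d(\nu_S-\zeta)\Big\|\le\eta\sigma.$$

**Proof.** We have $n=k^{o(1)}$. It suffices to treat subsequences along which $L/d$ converges in $[0,\infty]$.

Case 1. The limit is less than $\ln2$. Take $y:=\operatorname{artanh}(D_{\rm box}/d)$. This number is positive and bounded, and it attains the supremum defining $I(D_{\rm box}/d)$. Thus
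$$d\ln\cosh y=D_{\rm box}\,y-L,$$
and in particular $Jy\ge L\to\infty$. With $c=\cosh y$ we have $\ln\Theta\sim\ln k$. For large $k$, therefore,
$$\frac{\ln q}{\ln\Theta}\ln\cosh y\le\Big(1+\frac\eta2\Big)(D_{\rm box}\,y-L)\le\Big(1-\frac\eta4\Big)Jy-\Big(1+\frac\eta2\Big)L.$$
The measure $\rho$ of Lemma 4.4 does not depend on $S$, so Theorem 4.1 gives
$$\mathbb E_S\Big\|\int\Psi\,d\nu_S\Big\|\le4e^2(1+Jy)\,e^{-\eta Jy/4}\,\sigma^{1+\eta/2}=o(\sigma).$$
Take $\zeta=0$.

Case 2. The limit is at least $\ln2$. Then $D_{\rm box}\sim d$ and $\theta=k^{-1+o(1)}$. Let $\mathcal V$ be spanned by the constants and the entries of $\Psi$.

For box systems, $\theta^{j+1}\le q^{-1-\eta/2}$ and $\dim\mathcal V\le2q$, so Lemma 4.2(ii) applies. For matrix systems,
$$\theta^{j+1}\le\big(\min\{q^2,\,q\sigma^{-2}\}\big)^{-1-\eta/2}.$$
If the minimum is $q^2$, use Lemma 4.2(ii) with $\dim\mathcal V\le2q^2$. Otherwise Lemma 4.2(i) gives $\mathbb E_S\|\int\Psi\,d\nu_S\|^2\le4e\sigma^2q^{-\eta/2}$, and we take $\zeta=0$. ■

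The correction $\zeta$ can be absorbed without losing positivity. Let $\zeta=\zeta^+-\zeta^-$ be its Jordan decomposition. Given distributions $P^0,P^1$, set
$$P:=\frac{P^0+\zeta^+}{1+\zeta^+(\Xi)},\qquad Q:=\frac{P^1+\zeta^-}{1+\zeta^+(\Xi)}.\tag{4.7}$$
These are distributions within $\|\zeta\|_{TV}$ of $P^0$ and $P^1$. Their difference $Q-P$ equals $P^1-P^0-\zeta$ times a factor in $(0,1]$.

**Theorem 4.2** *Under Assumption 2.1, for every system $\Psi$ of order $q$ in the relevant class there are $P,Q\in\mathcal M_+$ with $Q\in\mathcal P_\sigma(P)$ and*
$$\vartheta(P)-\vartheta(Q)\ge(1-o(1))\,\Phi(\beta/D,\sigma),$$
*where $o(1)$ is uniform in $\Psi$. Consequently (2.4) holds.*

**Proof.** Take $\eta,n,j$ as in Proposition 4.1, and note that $n^{-1/2}=o(1/j)$.

Step 1. The extremal pair. By duality for best uniform approximation, there are symmetric probability measures $\alpha^0,\alpha^1$ on $[-1,1]$ with the same first $j$ moments and $\int|u|\,d(\alpha^1-\alpha^0)=2\mathcal E_j$; see [3, 9]. By Lemma 3.1,
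$$\mathcal E_j=s(\alpha^1)-s(\alpha^0)\le\frac\beta j\big(1-s(\alpha^0)-s(\alpha^1)+o(1)\big).$$
Since $j\mathcal E_j\to\beta$, both $s(\alpha^0)$ and $s(\alpha^1)$ tend to zero.

Step 2. The factor distributions. Let $m$ attain the maximum in (2.3) for $A=\beta/j$. Then $m\ge(1-2\epsilon)/2$. Put
$$w:=1-2\epsilon-m,\qquad w^-:=\epsilon+2n^{-1/2},\qquad w^+:=1-w-w^-.\tag{4.8}$$
With $\nu:=w(\alpha^1-\alpha^0)$ and $\tau:=(1-\eta)\sigma/2$, define
$$\alpha:=w^+\delta_1+w^-\delta_{-1}+w\alpha^0,\qquad\alpha':=\alpha+\nu+\tau(\delta_{-1}-\delta_1).$$
For large $k$, both are probability measures that satisfy the hypotheses of Lemma 4.1. We have $m(\alpha)=m+o(1)$ and $s(\alpha)=\epsilon+o(1)$. Passing to $\alpha'$ lowers the mean by $2\tau$ and raises the shortfall by $w\mathcal E_j+\tau$. Hence
$$\frac{m(\alpha)}{s(\alpha)}-\frac{m(\alpha')}{s(\alpha')}=(1+o(1))\frac{m(w\mathcal E_j+\tau)+2\epsilon\tau}{\epsilon^2}\ge(1-\eta-o(1))\,\Phi(\beta/j,\sigma).\tag{4.9}$$

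Step 3. The two markets. The measure $\nu$ is $j$-null. Take $S$ and $\zeta$ from Proposition 4.1, and apply (4.7) to $P^0=\alpha_S$ and $P^1=\alpha'_S$. Then
$$\|\mathbb E_Q[\Psi]-\mathbb E_P[\Psi]\|\le\eta\sigma+2\tau=\sigma.$$
By Lemma 4.1, $P,Q\in\mathcal M_+$, and $\vartheta(P)-\vartheta(Q)$ differs from the left-hand side of (4.9) by $o(1/j)$. Since $\eta$ is arbitrary, the first assertion follows.

Because $Q\in\mathcal P_\sigma(P)$, the robust value at $P$ is at most $\vartheta(Q)$. Together with Theorem 3.1, this proves (2.4). ■

The two markets have different optimal values and both satisfy the moment constraints. The loss in (2.4) therefore applies to every valid lower bound on $\vartheta(P)$ derived from those constraints.

## 5 Mean-covariance and data-driven ambiguity sets

We turn to systems of polynomial size. For a fixed integer $j\ge1$, let
$$\gamma_j:=\sup\Big\{\frac{m(\alpha)}{s(\alpha)}-\frac{m(\alpha')}{s(\alpha')}\Big\},$$
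where $\alpha,\alpha'$ range over the probability measures on $[-1,1]$ with the same first $j$ moments, nonnegative mean and shortfall at least $\epsilon$.

**Theorem 5.1** *Fix $j$ and $\epsilon$, and let $k\to\infty$.*

*(i) If $\Psi$ is the box system of all monomials of degree at most $j$ and $\sigma\to0$, then $\limsup\Gamma(\Psi,\sigma)\le\gamma_j$.*

*(ii) If the entries of $\Psi$ span a space of dimension $o(k^{j+1})$, then $\liminf\Gamma(\Psi,\sigma)\ge\gamma_j$ for any tolerances $\sigma$.*

*(iii) For $j=2$,*
$$\gamma_2=\max_{s\ge\epsilon,\ 0\le m\le1-2s}\Big\{\frac ms-\frac{2m}{\sqrt{m+2s}-m}\Big\}>0.$$

**Proof.** Part (i). Let $x$ be optimal for $P$ and let $Q\in\mathcal P_\sigma(P)$. The laws of $x^T\xi$ under $P$ and $Q$ have their first $j$ moments within $\sigma$ of each other. Every weak limit of such pairs is admissible in the definition of $\gamma_j$, and the ratios pass to the limit.

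Part (ii). Take an admissible pair with a positive difference, so that its mean is positive. Mixing both measures with the same small mass at $-1$ makes both shortfalls exceed $\epsilon$ and changes the difference arbitrarily little. Fix a large $n$, so that $\theta=O(1/k)$. Lemma 4.2(ii), with $\nu=\alpha'-\alpha$, gives $S$ and $\zeta$ with $\|\zeta\|_{TV}\to0$. Apply (4.7) to $\alpha_S$ and $\alpha'_S$. The resulting distributions have exactly the same $\Psi$-moments. Use Lemma 4.1, and then let $n\to\infty$.

Part (iii). Write $m=m(\alpha)$ and $s=s(\alpha)$. Then
$$\big(m+2s(\alpha')\big)^2\le\int u^2\,d\alpha'=\int u^2\,d\alpha\le m+2s.$$
Equality holds when $\alpha$ is supported on $\{-1,0,1\}$ and $\alpha'$ on $\{\pm\sqrt{m+2s}\}$. The difference of the ratios is positive when $0<m<1-2s$. ■

With vanishing tolerances, the mean-covariance set of [10] therefore has limiting worst-case gap $\gamma_2$. It uses $(k^2+3k)/2$ functions, and no $o(k^3)$ functions do better, polynomial or otherwise.

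Next, let $\xi^1,\dots,\xi^N$ be an independent sample from $P$, and let $\bar\Psi_N$ be the sample mean of $\Psi$. Fix $\delta\in(0,1)$. In the spirit of [10, Theorem 4.1], we use a distribution-free radius:
$$\mathcal P^N:=\{Q\in\mathcal M:\|\mathbb E_Q[\Psi]-\bar\Psi_N\|\le\sigma_N\},\qquad\sigma_N:=12\sqrt{\ln(2q/\delta)/N}.$$
Let $\vartheta^N$ be the robust optimal value over $\mathcal P^N$.

**Corollary 5.1** *Let Assumption 2.1(a)–(b) hold, and suppose that $M:=N/\ln q$ satisfies $M/d^2\to\infty$. Compute $D$ with $L=\frac12\ln M$. In each class of systems of order $q$, the following hold.*

*(i) There is a system such that, for every $P\in\mathcal M_+$, with probability at least $1-\delta$,*
$$0\le\vartheta(P)-\vartheta^N\le(1+o(1))\,C_\epsilon\beta/D.$$

*(ii) For every system there is $P\in\mathcal M_+$ such that, with probability at least $1-\delta$,*
$$\vartheta(P)-\vartheta^N\ge(1-o(1))\,C_\epsilon\beta/D.$$

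**Proof.** By the matrix Hoeffding inequality [15, Theorem 1.3], the event $\|\bar\Psi_N-\mathbb E_P[\Psi]\|\ge t$ has probability at most $2qe^{-Nt^2/32}$. So, with probability at least $1-\delta$,
$$\mathcal P_{\sigma_N/2}(P)\subset\mathcal P^N\subset\mathcal P_{3\sigma_N/2}(P).$$
Both tolerances are $o(1/D)$, and both correspond to $L=\frac12\ln M+O(1)$. As a function of $L$, the effective degree is concave, nondecreasing and zero at zero. The $O(1)$ term therefore changes it by a factor $1+o(1)$. Apply Theorems 3.1 and 4.2. ■

When $\ln M=o(d)$, the best gap is thus asymptotic to $C_\epsilon\beta/\sqrt{d\ln M}$. Box systems gain nothing further, to first order, once $M\ge4^d$. With this radius, semidefinite systems have the same asymptotic gap as box systems while $N=q^{o(1)}$, and half of it once $M\ge q$.

## 6 Arbitrary decision rules

A pessimistic value might still come with a good portfolio, so we finally consider the decision itself. A *rule* maps a symmetric matrix $\hat\Psi$ to a portfolio $x(\hat\Psi)\in X$. Its *regret* is the supremum of $\vartheta(P)-r_P(x(\hat\Psi))$ over all $P\in\mathcal M_+$ and all $\hat\Psi$ with $\|\hat\Psi-\mathbb E_P[\Psi]\|\le\sigma$.

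**Theorem 6.1** *Let Assumption 2.1 hold. In each class of systems of order $q$, the following hold.*

*(i) Every rule based on any system has regret at least $(\frac14-o(1))\,C_\epsilon\beta/D$.*

*(ii) If $\sigma D\to0$, there is a system whose robust portfolio has regret at most $(1+o(1))\,C_\epsilon\beta/D$.*

**Proof.** Part (i). Use the construction of Theorem 4.2 on the first $k-1$ assets, taking $m=w=(1-2\epsilon)/2$ in (4.8). Removing one asset changes $D$ by a factor $1+o(1)$. For $i=0,1$, put
$$s_i:=w^-+w\,s(\alpha^i),\qquad r_i:=(w^+-w^-)/s_i.$$
Then $G:=r_0-r_1\sim C_\epsilon\beta/j$. Let $r_*:=(r_0+r_1)/2$, and choose $v\in(0,1]$ with $vw^+-w^-=r_*w^-$. Add the last asset by setting
$$P^i:=w^+\,\mu_{S,1}\otimes\delta_v+w^-\,\mu_{S,-1}\otimes\delta_{-1}+w\,\alpha^i_S\otimes\delta_0.$$
This asset has ratio $r_*$ in both markets.

Apply Proposition 4.1 to $\Psi(\cdot,0)$, and use (4.7) with the correction $\zeta\otimes\delta_0$. We obtain $P$ and $Q$ whose moments differ by at most $\sigma$. The input $\hat\Psi=\mathbb E_P[\Psi]$ is then admissible for both. Let $t$ be the weight that the rule gives to the last asset on this input.

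The last asset and the factor never have opposite signs, so the shortfall is affine along their mixtures. The argument of Lemma 4.1 now shows that $P,Q\in\mathcal M_+$. It also bounds the ratio of the chosen portfolio in market $i$, up to $O(n^{-1/2})$, by
$$\frac{(1-t)s_ir_i+tw^-r_*}{(1-t)s_i+tw^-}=(1-t_i)r_i+t_ir_*,\qquad t_i=t+o(1).$$
Up to the same error, $\vartheta(P)\ge r_0$ and $\vartheta(Q)\ge r_*$. The two losses are therefore at least $tG/2-o(G)$ and $(1-t)G/2-o(G)$. One of them is at least $G/4-o(G)$. Let $\eta$ tend to zero.

Part (ii). The set $\{Q\in\mathcal M:\|\mathbb E_Q[\Psi]-\hat\Psi\|\le\sigma\}$ contains $P$ and is contained in $\mathcal P_{2\sigma}(P)$. Its robust portfolio thus has regret at most $\Gamma(\Psi,2\sigma)$. Apply Theorem 3.1 with tolerance $2\sigma$. ■

We do not know the optimal constant for the regret within this factor of four. The range $d=k^{\Omega(1)}$, and tolerances adapted to the variance of each moment function, also remain open.
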